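# Greedy Trace–Inverse Completion and Its Worst-Case Loss in Two-Sided Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given the first $p+1$ covariance lags of a real scalar stationary process, the minimum trace–inverse completion is the continuation with the largest two-sided prediction error. Khina, Yeredor and Zamir proposed approximating it by an explicit greedy rule that adds one lag at a time, and found this rule nearly optimal in a numerical example. We show that, in the worst case over positive-definite data, the rule loses a factor between a constant times $p/\log(1+p)$ and $1+p/2$. It therefore improves by at most a logarithmic factor on Burg's completion, whose worst-case loss we identify exactly as a Nikolskii constant of order $p$. Optimizing $L$ lags at a time keeps the loss bounded if and only if $p/L$ stays bounded. For every fixed $L$, we also construct a process with positive two-sided prediction error for which the errors of the completions tend to zero along a subsequence of orders $p$. The lower bounds for the greedy rule are informative only for large $p$.

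**Index Terms:** Covariance completion, two-sided prediction, greedy algorithms, reflection coefficients, sum rules.

## I. Introduction

The normalized trace–inverse (Tin) of a stationary process is $M_n\triangleq\frac1n\operatorname{tr}\mathbf C_n^{-1}$, where $\mathbf C_n$ is the covariance matrix of $n$ consecutive samples. Khina, Yeredor and Zamir [1, Th. 1, Lem. 4] proved that $M_n$ never decreases, and that its limit is

$$
M_\infty=\sup_n M_n=\frac{1}{\overleftrightarrow{\mathcal E^2}}=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\theta}{S(e^{j\theta})}. \tag{1}
$$

Here $\overleftrightarrow{\mathcal E^2}$ is the mean square error of optimal linear two-sided prediction (TSP) of one sample from all the others. The function $S$ is the density of the absolutely continuous part of the spectrum; see also [2, Th. 5].

Suppose that only the lags $c_0,\dots,c_p$ are known. Burg's maximum-entropy (MaxEnt) completion [3] is the autoregressive (AR) model of order $p$, and it maximizes the one-sided prediction error. The minimum-Tin (MinTin) completion maximizes the TSP error instead. Its spectrum is the reciprocal square root of a trigonometric polynomial, as shown by Georgiou [2, Th. 2] and again in [1, Th. 3]. No closed form for that polynomial is available.

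The single lag $c_{p+1}$ that minimizes the next Tin does have a closed form [1, Ths. 6 and 7]. Iterating it gives the *greedy completion* of [1, Sec. V-B]. This completion is not exactly optimal, but in [1, Example 1], where $p=3$, its loss is barely visible.

In this work we ask whether the greedy completion is always close to optimal. It is not: its TSP error can be smaller than the optimal one by a factor of order $p/\log p$, whereas even Burg's completion loses a factor of at most $p+1$. Optimizing any fixed number of lags at a time does not remove the loss.

The cause is that the greedy recursion can stall. Its total progress is governed by the energy of the reflection coefficients it selects. When the prediction-error filter is concentrated at low frequencies, a Lyapunov function forces these coefficients to vary slowly. Slowly varying coefficients of large energy would amplify the filter exponentially, yet the greedy rule never increases the filter's norm. Their energy must therefore stay small.

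To our knowledge, approximation ratios for these completions have not been studied. The closest related work concerns the growth of orthogonal polynomials on the unit circle. For positive spectra with summable covariances, Baxter's inequality [4] shows that the AR filters converge. For spectra that are merely bounded below, Rakhmanov [5] showed that their peak values can be unbounded, and Aptekarev, Denisov and Tulyakov [6] found the sharp growth rate. We borrow three devices from these works:

- placing heavy spectral lines at the zeros of a polynomial [6, Th. 2.1];
- altering masses at specially chosen nodes [5];
- gluing finite-order examples into one process [6, Th. 0.4].

The two identities behind our stalling estimate are forms of the Szegő sum rules [7, Secs. 2.3 and 2.8], and we exploit positivity in them as Deift and Killip do [8]. The Lyapunov function and the resulting control of the greedy recursion appear to be new.

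Sec. II states the results. Sec. III proves the upper bounds and treats Burg's completion. Sec. IV establishes stalling, which Secs. V and VI turn into lower bounds. Sec. VII discusses what remains open.

### A. Notation

Processes are real, scalar, zero-mean and wide-sense stationary, and may have spectral lines. *Data of order $p$* means a positive-definite (PD) real symmetric Toeplitz matrix $\mathbf C=\mathbf C_{p+1}$ with first row $c_0,\dots,c_p$. A *completion* is a covariance sequence that begins with these lags.

On the unit circle, $z=e^{j\theta}$ with $j=\sqrt{-1}$, and $\langle h\rangle$ is the mean of $h$. We write $\|h\|_1\triangleq\langle|h|\rangle$ and $\|h\|\triangleq\langle|h|^2\rangle^{1/2}$.

$\mathcal P_p$ denotes the real polynomials of degree at most $p$. The coefficient vector of $q\in\mathcal P_p$, padded with zeros when needed, is $\boldsymbol q$, and $\|q\|_{\mathbf C}^2\triangleq\boldsymbol q^T\mathbf C\boldsymbol q$. "The disc" is the unit disc, and logarithms are natural.

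## II. Approximation Ratios of Covariance Completions

**Definition 1 (Greedy completion).** For $L\ge1$, the *greedy completion with look-ahead $L$* repeatedly appends the block of $L$ lags that minimizes the Tin of the enlarged PD Toeplitz matrix. Denote its $M_\infty$ by $G_L(\mathbf C)$. Denote by $G_0(\mathbf C)$ the $M_\infty$ of Burg's completion, and by $V(\mathbf C)$ the minimum of $M_\infty$ over all completions.

Each minimizing block exists and is unique, because the Tin is strictly convex and diverges at the boundary of the bounded convex set of admissible blocks. The rule of [1] is the case $L=1$.

**Definition 2 (Worst-case loss).** For $p\ge1$ and $L\ge0$, let

$$
\Gamma_{p,L}\triangleq\sup_{\mathbf C}\frac{G_L(\mathbf C)}{V(\mathbf C)},
$$

where the supremum is over all data of order $p$.

By (1), $G_L/V$ is the largest attainable TSP error divided by the one that the completion attains. Our main result bounds this ratio from both sides.

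**Theorem 1 (Loss of greedy completion).** *There is an absolute constant $\kappa>0$ such that, for all $p,L\ge1$,*

$$
\kappa\,\frac{p/L}{\log(1+p/L)}\;\le\;\Gamma_{p,L}\;\le\;1+\frac{p}{L+1}. \tag{2}
$$

*In particular, a look-ahead $L=L(p)$ keeps the worst-case loss bounded iff $p/L(p)$ is bounded.*

For Burg's completion, the worst-case loss is the square of the best constant in the $L^1$–$L^2$ Nikolskii inequality for real polynomials; see [9] for a survey of such constants.

**Theorem 2 (Loss of MaxEnt completion).** *For all $p\ge1$,*

$$
\Gamma_{p,0}=\mathcal N_p\triangleq\max_{0\ne q\in\mathcal P_p}\frac{\|q\|^2}{\|q\|_1^2},\qquad \frac{p+1}{3}\le\mathcal N_p\le p+1 .
$$

In these two theorems the data may change with $p$. Nearly the same loss can occur when more and more exact lags of one process are revealed.

**Theorem 3 (Inconsistency).** *Fix $L\ge0$.*

*(a) For every process with $M_\infty<\infty$, we have $V(\mathbf C_{p+1})\to M_\infty$ and $G_L(\mathbf C_{p+1})=o(p)$ as $p\to\infty$. Moreover,*

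$$
\frac1n\sum_{p=1}^n\big|G_L(\mathbf C_{p+1})-M_\infty\big|\to0 .
$$

*(b) There is a process with $M_\infty\le2$ such that $G_L(\mathbf C_{p+1})\ge p/\log^9p$ for infinitely many $p$.*

Thus the MinTin completion always recovers a positive TSP error in the limit. The greedy and MaxEnt completions recover it on average, but can fail along a sparse set of orders.

## III. Bounds via Tin Monotonicity and Duality

We first recall standard facts about linear prediction [7, Secs. 1.5, 1.7 and 2.2].

Let $A_n\in\mathcal P_n$ be the normalized prediction-error filter. Its coefficient vector is the first column of $\mathbf C_{n+1}^{-1}$, divided by the square root of that column's first entry. Let $B_n(z)\triangleq z^nA_n(1/z)$. In the inner product defined by $\mathbf C_{n+1}$, the filter $A_n$ has unit norm and $B_0,\dots,B_n$ are orthonormal. Hence, with $d_n\triangleq\|A_n\|^2$,

$$
\mathbf C_{n+1}^{-1}=\sum_{i=0}^n\boldsymbol B_i\boldsymbol B_i^T,\qquad (n+1)M_{n+1}=\sum_{i=0}^nd_i . \tag{3}
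$$

The values of $c_{n+1}$ that keep the matrix PD correspond bijectively to reflection coefficients $k_n\in(-1,1)$. With $\rho_n\triangleq\sqrt{1-k_n^2}$,

$$
A_{n+1}=\frac{A_n-k_nzB_n}{\rho_n},\qquad B_{n+1}=\frac{zB_n-k_nA_n}{\rho_n}. \tag{4}
$$

The filter $A_n$ has no zeros in the closed disc. Burg's completion of $c_0,\dots,c_n$ has spectrum $1/|A_n|^2$, so its $M_\infty$ is $d_n$. Conversely, every $A\in\mathcal P_n$ with $A(0)>0$ and no zeros in the closed disc is the filter $A_n$ of the spectrum $1/|A|^2$. Finally, the Christoffel–Darboux formula reads

$$
\sum_{a,b=0}^{n-1}[\mathbf C_n^{-1}]_{a+1,b+1}\,z^ay^b=\frac{A_n(z)A_n(y)-B_n(z)B_n(y)}{1-zy}. \tag{5}
$$

*Proof of the upper bound in Th. 1:* For the MinTin completion, (1) and (3) give

$$
\sum_{i=p}^{p+L}d_i\le(p+L+1)V.
$$

The first greedy block minimizes the left side, so it satisfies the same inequality.

In that block, $d_{p+L}$ is the smallest of $d_p,\dots,d_{p+L}$. Otherwise, take an index $i$ with the smallest $d_i$ and set $k_i=\dots=k_{p+L-1}=0$. This replaces all later terms by $d_i$ and strictly lowers the Tin.

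The same argument applies to every block, so the values at the ends of the blocks do not increase. Since zero reflection coefficients are always admissible, the average of $d_i$ over a block is at most the value at the end of the preceding block. By (3),

$$
G_L\le d_{p+L}\le\min\Big\{d_p,\ \Big(1+\frac p{L+1}\Big)V\Big\}. \tag{6}
$$

This proves the upper bound. ∎

*Remark 1.* By (6), optimizing one block and then switching to Burg's completion already achieves the upper bound in (2). In particular, AR completions come arbitrarily close to $V$. Also, once Th. 1 is proved, it follows that for large $p$ a single block of $O(\log p)$ lags has a better worst case than infinitely many one-lag steps.

The next lemma is a dual form of Georgiou's theorem.

**Lemma 1 (Dual formula).** *For data $\mathbf C$ of order $p$,*

$$
V(\mathbf C)=\max_{0\neq q\in\mathcal P_p}\frac{\|q\|_1^2}{\|q\|_{\mathbf C}^2}.
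$$

*Proof:* By [2, Th. 2], the minimum of (1) is attained by a unique spectrum. It has no singular part and equals $S=b^{-1/2}$, where $b$ is a positive trigonometric polynomial of degree at most $p$. The data are real, so uniqueness makes $b$ even. By the Fejér–Riesz theorem, $S=1/|q_0|$ for some $q_0\in\mathcal P_p$. The Cauchy–Schwarz inequality gives

$$
\|q\|_1^2\le\langle|q|^2S\rangle\langle1/S\rangle=\|q\|_{\mathbf C}^2V,
$$

with equality for $q=q_0$. ∎

**Lemma 2 (Strong spectral lines).** *Let $q\in\mathcal P_p$ have $p$ distinct zeros on the unit circle, and let $q(0)>0$. There is a sequence of data of order $p$ along which $A_p\to q$ and $\limsup V\le\|q\|_1^2$.*

*Proof:* For $\epsilon>0$, let $S=\gamma/(|q|+\epsilon)$, with $\gamma$ chosen so that $\langle|q|^2S\rangle=1$. Then $\langle1/S\rangle\le(\|q\|_1+\epsilon)\|q\|_1$.

Add a spectral line of power $\Lambda$ at each zero of $q$. The resulting data are $\mathbf C=\mathbf C^S+\Lambda\mathbf P$, where $\mathbf C^S$ is the covariance matrix of $S$, and $\mathbf P$ is positive semidefinite with kernel spanned by $\boldsymbol q$. Since $\|h\|_{\mathbf C}^2\ge\langle|h|^2S\rangle$ for all $h\in\mathcal P_p$, Lem. 1 and Cauchy–Schwarz give $V(\mathbf C)\le\langle1/S\rangle$.

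As $\Lambda\to\infty$,

$$
\mathbf C^{-1}\to\frac{\boldsymbol q\boldsymbol q^T}{\boldsymbol q^T\mathbf C^S\boldsymbol q}=\boldsymbol q\boldsymbol q^T ,
$$

so $A_p\to q$. Now let $\epsilon\to0$, taking $\Lambda$ large enough for each $\epsilon$. ∎

*Proof of Th. 2:* Since $\|A_p\|_{\mathbf C}=1$, Lem. 1 gives

$$
G_0=\|A_p\|^2\le\mathcal N_p\|A_p\|_1^2\le\mathcal N_pV.
$$

For the converse, by Lem. 2 it suffices to approach $\mathcal N_p$ by polynomials with $p$ distinct zeros on the circle.

Write $|q|^2=\lambda(\cos\theta)$. The polynomials $\lambda\in\mathcal P_p$ that are non-negative on $[-1,1]$ and satisfy $\langle\lambda(\cos\theta)\rangle=1$ form a compact convex set. The concave functional $\langle\sqrt{\lambda(\cos\theta)}\rangle$ attains its minimum at an extreme point of this set.

An extreme point has $p$ zeros in $[-1,1]$, counted with multiplicity. Indeed, suppose the factor $\lambda_1$ that collects these zeros had degree less than $p$. Choose $x_0$ so that $(\cos\theta-x_0)\lambda_1(\cos\theta)$ has mean zero. Then both $\lambda\pm\epsilon(x-x_0)\lambda_1$ would belong to the set for small $\epsilon$.

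Interior zeros have even multiplicity. Hence some maximizer of $\|q\|^2/\|q\|_1^2$ is a product of factors $1\pm z$ and $1-2xz+z^2$ with $|x|<1$, of total degree $p$. After pairing repeated linear factors into quadratic ones, an arbitrarily small change of the values $x$ makes all zeros distinct and keeps them on the circle. Thus $\Gamma_{p,0}=\mathcal N_p$.

Finally, $\|q\|^2\le\|q\|_1\max|q|\le\sqrt{p+1}\,\|q\|_1\|q\|$ gives $\mathcal N_p\le p+1$. With $a=\lfloor p/2\rfloor+1$, the polynomial $q=(1+z+\dots+z^{a-1})^2$ has $\|q\|_1=a$ and $\|q\|^2=(2a^3+a)/3$. Therefore $\mathcal N_p\ge2a/3\ge(p+1)/3$. ∎

## IV. Stalling of the Greedy Recursion

Throughout this section $L=1$. By (3), the greedy rule chooses $k_n$ in (4) to minimize $d_{n+1}$. In this form it can be started from any $A_p\in\mathcal P_p$ with $A_p(0)>0$, even one with zeros on the circle.

On the circle, define

$$
e_n\triangleq|A_n|^2=|B_n|^2,\qquad g_n\triangleq B_n\overline{A_n},\qquad s_n\triangleq\langle zg_n\rangle,\qquad m_n\triangleq\langle ze_n\rangle=\langle e_n\cos\theta\rangle .
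$$

The functions $e_n$ and $g_n$ have real Fourier coefficients. By (4),

$$
\begin{aligned}
\rho_n^2e_{n+1}&=(1+k_n^2)e_n-k_n\big(zg_n+\overline{zg_n}\big),\\
\rho_n^2g_{n+1}&=zg_n-2k_ne_n+k_n^2\,\overline{zg_n}.
\end{aligned}\tag{7}
$$

The following lemma restates the rule of [1, Ths. 6 and 7] in these variables.

**Lemma 3 (One greedy step).** *The greedy coefficient $k_n$ depends continuously on $A_n$. With $w_n\triangleq d_n+d_{n+1}$, it satisfies*

$$
\langle g_{n+1}\rangle=0,\qquad d_{n+1}=\frac{1-k_n^2}{1+k_n^2}\,d_n=\sqrt{d_n^2-s_n^2},\qquad s_n=w_nk_n,\qquad d_n-d_{n+1}=w_nk_n^2 . \tag{8}
$$

*Proof:* The condition $A_n(0)>0$ is preserved by (4). It shows that $A_n$ is not proportional to $zB_n$, so $|s_n|<d_n$. By (7),

$$
d_{n+1}=\frac{(1+k_n^2)d_n-2k_ns_n}{1-k_n^2}.
$$

Its derivative in $k_n$ has the sign of $2k_nd_n-(1+k_n^2)s_n$. The minimizer is the unique zero of this expression in $(-1,1)$, and substituting it gives (8). ∎

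Thus $d_n$ is non-increasing, with a limit that we denote by $d_\infty(A_p)$. For PD data, (3) gives $G_1=d_\infty(A_p)$.

**Lemma 4 (Passing to the limit).** *Suppose that $A_p\to A$ along a sequence of data of order $p$, where $A(0)>0$. Then $\liminf G_1\ge d_\infty(A)$. In particular, $G_1$ is lower semicontinuous on PD data.*

*Proof:* For $n>p$, (1) and (3) give $G_1\ge M_n\ge(1-p/n)d_n$. For fixed $n$, $d_n$ is continuous in $A_p$. Pass to the limit along the sequence, and then let $n\to\infty$. ∎

The next lemma shows that the greedy coefficients vary slowly whenever the filter is concentrated at low frequencies.

**Lemma 5 (Lyapunov function).** *For $n\ge p+1$, the quantity*

$$
J_n\triangleq\|(1-z)A_n\|^2-w_nk_n^2
$$

*satisfies $J_n\ge w_nk_n^2$ and*

$$
J_n-J_{n+1}=w_{n+1}(k_{n+1}-k_n)^2+(w_n-w_{n+1})k_n^2 . \tag{9}
$$

*Both terms on the right side of (9) are non-negative.*

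*Proof:* Adding $k_n$ times the second line of (7) to the first gives

$$
e_{n+1}+k_ng_{n+1}=e_n-k_n\overline{zg_n}.
$$

Multiply by $z$ and average. Since $\langle g_n\rangle=0$ for $n\ge p+1$, we obtain $m_n-m_{n+1}=k_ns_{n+1}$. Now $J_n=2(d_n-m_n)-w_nk_n^2$, so (8) yields

$$
J_n-J_{n+1}=w_nk_n^2-2w_{n+1}k_nk_{n+1}+w_{n+1}k_{n+1}^2 .
$$

This is (9), and $w_n$ is non-increasing because $d_n$ is.

Using $\langle g_n\rangle=0$ again, $s_n=\langle(z-x)g_n\rangle$ for every real $x$. Taking $x=m_n/d_n$ and applying Cauchy–Schwarz gives

$$
s_n^2\le d_n\langle|z-x|^2e_n\rangle=d_n^2-m_n^2 .
$$

By (8), this means $|m_n|\le d_{n+1}$. Hence $J_n\ge2(d_n-d_{n+1})-w_nk_n^2=w_nk_n^2$. ∎

**Theorem 4 (Stalling).** *Let $A_p\in\mathcal P_p$ have $A_p(0)>0$ and no zeros in the open disc. Let $\omega\triangleq\|(1-z)A_{p+1}\|/\|A_{p+1}\|$ be the bandwidth after one greedy step. Suppose that some $\eta\in(0,1)$ satisfies*

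$$
\omega\le\frac\eta8,\qquad \eta\log\frac{d_{p+1}}{\eta^5A_p(1-\eta)^2}\le\frac18 . \tag{10}
$$

*Then $d_\infty(A_p)\ge d_{p+1}/2$.*

*Proof:* Scale so that $d_{p+1}=1$, which gives $J_{p+1}\le\omega^2$. Define

$$
E_N\triangleq-\sum_{n=p+1}^N\log(1-k_n^2),\qquad E_p\triangleq0 .
$$

By (8), $d_{N+1}\ge e^{-2E_N}$. It therefore suffices to show that $E_N\le1/4$ for all $N$. We argue by induction. Fix $N\ge p+1$ and assume $E_{N-1}\le1/4$, so that $w_n\ge d_n\ge1/2$ for $p+1\le n\le N$.

*Sum rules:* Let $(F_n,H_n)$ obey the recursion (4), with the same coefficients $k_n$, starting from $(F_{p+1},H_{p+1})=(1,0)$. Put $F\triangleq F_{N+1}$. The identity

$$
|F_{n+1}|^2-|H_{n+1}|^2=|F_n|^2-|zH_n|^2
$$

shows that $|F|\ge1$ on the closed disc. Hence $u\triangleq\log|F|^2$ is harmonic and non-negative there.

At the origin, $F_{n+1}(0)=F_n(0)/\rho_n$ and $H_{n+1}(0)=-k_nF_{n+1}(0)$. Also, $F_n'(0)/F_n(0)$ changes by $-k_nH_n(0)/F_n(0)$ at step $n$. Reading off the first two Taylor coefficients of $\log F$ gives

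$$
\langle u\rangle=E_N,\qquad\langle u\cos\theta\rangle=\sum_{n=p+1}^{N-1}k_nk_{n+1}. \tag{11}
$$

*High frequencies:* By Lem. 5, $k_n^2\le J_n/w_n\le2\omega^2$ for $p+1\le n\le N$. Summing (9) gives

$$
k_N^2+\sum_{n=p+1}^{N-1}(k_{n+1}-k_n)^2\le2J_N+2(J_{p+1}-J_N)\le2\omega^2 .
$$

Consequently,

$$
\sum_{n=p+1}^Nk_n^2-\sum_{n=p+1}^{N-1}k_nk_{n+1}=\frac12\Big[k_{p+1}^2+k_N^2+\sum_{n=p+1}^{N-1}(k_{n+1}-k_n)^2\Big]\le2\omega^2 .
$$

The inequality $-\log(1-x)-x\le-x\log(1-x)$ on $[0,1)$ gives $E_N-\sum_{n=p+1}^N k_n^2\le2\omega^2E_N$. Combining these bounds with (11),

$$
\langle(1-\cos\theta)u\rangle\le2\omega^2(1+E_N). \tag{12}
$$

*Low frequencies:* Put $r=1-\eta$. At $z=r$, the recursion (4) maps a real pair $(a,b)$ to a pair $(a',b')$ with

$$
a'\pm b'=\frac{(1\mp k_n)(a\pm rb)}{\rho_n}.
$$

It thus sends the cone $\{a\ge r|b|\}$ into the smaller cone $\{a\ge|b|\}$.

Since $A_p$ has no zeros in the open disc, $A_p(r)>0$ and $|B_p(r)|\le A_p(r)$. Therefore $A_{p+1}(r)\ge|B_{p+1}(r)|$, and (4) also gives $A_{p+1}(r)\ge\eta A_p(r)$. The pair

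$$
\big(A_{p+1}(r),B_{p+1}(r)\big)-\eta A_{p+1}(r)\,(1,0)
$$

lies in the first cone. Propagating it to step $N+1$ and using linearity gives

$$
A_{N+1}(r)\ge\eta A_{p+1}(r)F(r)\ge\eta^2A_p(r)F(r)>0 .
$$

On the other hand, Cauchy–Schwarz gives $A_{N+1}(r)^2\le d_{N+1}/(1-r^2)\le1/\eta$. By (10),

$$
\eta\,u(r)\le\frac18. \tag{13}
$$

*Conclusion:* Let $P_r$ be the Poisson kernel, and let $x=2r(1-\cos\theta)/\eta^2$. Then $1/(1+x)=\eta P_r/(1+r)$, so

$$
1\le\frac1{1+x}+x\le\eta P_r+\frac{2(1-\cos\theta)}{\eta^2}.
$$

Multiply by $u\ge0$ and average, using $\langle P_ru\rangle=u(r)$. By (10)–(13),

$$
E_N\le\frac18+\frac{1+E_N}{16}.
$$

Thus $E_N\le1/5$, which completes the induction. ∎

We will apply Th. 4 to nearly symmetric filters concentrated near a frequency of order $1/\log p$.

**Corollary 1 (Narrowband filters).** *Let $\theta_*=\theta_*(p)$ satisfy $\theta_*\log p\to10^{-3}$. Suppose that, for all large $p$, $A_p\in\mathcal P_p$ has no zeros in the open disc and*

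1. $\|A_p-B_p\|\le p^{-1/4}\|A_p\|$;
2. $\|(\cos\theta-\cos\theta_*)A_p\|\le p^{-1/4}\|A_p\|$;
3. $A_p(r)\ge p^{-5}\|A_p\|$ *for* $0\le r<1$.

*Then $d_\infty(A_p)\ge\|A_p\|^2/(3000\log p)$ for all large $p$.*

*Proof:* Scale so that $\|A_p\|=1$, and put $\delta=p^{-1/4}$. Conditions 1 and 2 give $|s_p-\cos\theta_*|\le2\delta$. By (8), $d_{p+1}=(1+o(1))\theta_*$ and $\rho_p^2\ge d_{p+1}$.

On the circle, $|A_{p+1}|\le2|A_p|/\rho_p$. Condition 2 and Cauchy–Schwarz therefore give

$$
|m_{p+1}-d_{p+1}\cos\theta_*|\le\frac{2\delta}{\rho_p}\sqrt{d_{p+1}}\le2\delta .
$$

Hence $\omega^2=2(1-m_{p+1}/d_{p+1})=(1+o(1))\theta_*^2$.

Take $\eta=9\theta_*$. The first inequality in (10) then holds for large $p$. By Condition 3, the left side of the second is at most $\eta\log(\eta^{-5}p^{10})$, which tends to $0.09<1/8$. Th. 4 gives $d_\infty(A_p)\ge(\frac12+o(1))\theta_*$. ∎

## V. Proof of Th. 1 via Nearly Periodic Processes

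The upper bound was proved in Sec. III. For the lower bound, we use strong, equally spaced spectral lines from which two neighboring frequencies and their mirror images are missing.

Let $T=p+4$, and let $\theta_*$ be a multiple of $2\pi/T$ nearest to $10^{-3}/\log p$. Put $\theta_1=\theta_*-\pi/T$ and $\theta_2=\theta_*+\pi/T$, and define

$$
q(z)\triangleq\frac{1+z^T}{(1-2z\cos\theta_1+z^2)(1-2z\cos\theta_2+z^2)}. \tag{14}
$$

For large $p$, this is a polynomial of degree $p$ with $p$ distinct zeros on the circle, and $q(0)=1$.

**Lemma 6 (Two missing frequencies).** *For large $p$, the filter $A_p=q$ satisfies the conditions of Corol. 1. Moreover, $\|q\|^2\ge\kappa_1p\,\|q\|_1^2$ for an absolute constant $\kappa_1>0$.*

The calculation is given in App. A.

*Proof of the lower bound in Th. 1:*

*One lag at a time:* For large $p$, apply Lem. 2 to $q$. Then Lem. 4, Corol. 1 and Lem. 6 give

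$$
\Gamma_{p,1}\ge\frac{d_\infty(q)}{\|q\|_1^2}\ge\frac{\kappa_1\,p}{3000\log p}.
$$

Since $\Gamma_{p,1}\ge1$, reducing the constant covers all $p\ge1$.

*Several lags at a time:* For $L>p$, the bound follows from $\Gamma_{p,L}\ge1$. Otherwise, let $p'=\lfloor p/L\rfloor\ge p/(2L)$ and take any data $\hat{\mathbf C}$ of order $p'$. Define data $\mathbf C$ of order $p$ by $c_{L\ell}=\hat c_\ell$, with all other lags zero. This amounts to interleaving $L$ uncorrelated copies of a process. Interleaving preserves $M_\infty$, so $V(\mathbf C)\le V(\hat{\mathbf C})$.

We claim that

$$
G_L(\mathbf C)=G_1(\hat{\mathbf C}). \tag{15}
$$

Suppose that the lags up to $n$ vanish off the multiples of $L$, and consider any admissible next block. Average the enlarged matrix over conjugation by the powers of $\operatorname{diag}(e^{2\pi j\ell/L})_\ell$. This erases the lags off the multiples of $L$, preserves the known lags, and by convexity does not increase the Tin. By uniqueness, the optimal block also vanishes off the multiples of $L$.

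The block contains exactly one such multiple, namely $L(i+1)$ with $i=\lfloor n/L\rfloor$. After a permutation, the enlarged matrix is a direct sum of copies of $\hat{\mathbf C}_{i+1}$ and at least one copy of $\hat{\mathbf C}_{i+2}$. The remaining free lag is therefore the one-step greedy choice of $\hat c_{i+1}$. Induction proves (15).

Hence $\Gamma_{p,L}\ge\Gamma_{p',1}$, and (2) follows. ∎

## VI. Proof of Th. 3 via Spectral Notches

The examples of Sec. V have unbounded variance. To obtain a single process, we instead cut a narrow notch into a given AR spectrum. The following lemma is proved in App. B.

**Lemma 7 (A narrow notch).** *Let $R$ be a real polynomial with $R(0)>0$ and no zeros in the closed disc. Let $c_\ell^R$ be the lags of the spectrum $1/|R|^2$. For all large $p$ there are data $\mathbf C$ of order $p$ such that, as $p\to\infty$,*

$$
\max_{0\le\ell<p}|c_\ell-c_\ell^R|\to0,\qquad V(\mathbf C)\le\|R\|^2+o(1),\qquad G_1(\mathbf C)>\frac p{\log^8p}.
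$$

*Proof of Th. 3:*

*Part (a):* By (1), $M_{p+1}\le V(\mathbf C_{p+1})\le M_\infty$, so $V(\mathbf C_{p+1})\to M_\infty$. By (6) and $G_0=d_p$,

$$
V(\mathbf C_{p+1})\le G_L(\mathbf C_{p+1})\le d_p.
$$

By (3), the averages of the $d_p$ tend to $M_\infty$. Therefore $d_p=o(p)$, and the non-negative differences $G_L-V$ have averages tending to zero.

*Part (b):* We construct AR processes $X^{(i)}$ with $M_\infty<2$, orders $p_1<p_2<\cdots$, and compact sets $K_i$ of PD data of order $p_i$, with two properties:

- $G_1>p_i/\log^8p_i$ throughout $K_i$;
- for each $1\le a\le i$, the first $p_a+1$ lags of $X^{(i)}$ lie in the interior of $K_a$.

Let $X^{(0)}$ be white with unit variance. Given $X^{(i)}$, apply Lem. 7 to its spectrum. For a large enough order $p_{i+1}>p_i$, the new data have $V<2$, and their initial lags still lie in the interiors of $K_1,\dots,K_i$. By Lem. 4, these data have a compact neighborhood $K_{i+1}$ with the first property. By Remark 1, they have an AR completion $X^{(i+1)}$ with $M_\infty<2$.

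The variances are bounded because $K_1$ is compact. Hence a subsequence of the covariance sequences converges at every lag. The limit is a covariance sequence whose initial lags lie in every $K_i$. All its covariance matrices are therefore PD, and continuity gives $M_n\le2$ for every $n$. At the orders $p_i$ it has $G_0\ge G_1>p_i/\log^8p_i$, which settles $L=0$ and $L=1$.

For $L\ge2$, interleave $L$ uncorrelated copies of this process. At the orders $p=Lp_i$, (15) gives $G_L>p/(L\log^8p)$. This exceeds $p/\log^9p$ for large $i$. ∎

## VII. Discussion

For one-sided prediction, choosing each new lag optimally produces the globally optimal completion. For two-sided prediction, the same strategy can lose almost as much as ignoring the two-sided criterion altogether. Tin monotonicity enters on both sides of this result: it gives the guarantee for long look-ahead, and it carries the stalling estimate from singular to PD data.

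We have not closed the logarithmic gap in (2). In particular, we do not know whether $\Gamma_{p,1}=o(p)$.

Our constants are not optimized, so the greedy lower bounds say nothing about small orders such as that of [1, Example 1]. Large losses also require ill-conditioned data. Indeed, $G_L\le d_p\le1/\lambda_{\min}(\mathbf C)$ and $V\ge1/c_0$, so the loss never exceeds the condition number of $\mathbf C$. Its sharp dependence on the condition number remains open.

## Appendix A: Proof of Lem. 6

The polynomial (14) satisfies $z^pq(1/z)=q(z)$, which gives Condition 1.

For a polynomial of degree less than $T$, the squared norm equals the average of the squared modulus over the $T$ roots of $z^T=-1$. The polynomial $q$ vanishes at all these roots except $\zeta_1=e^{j\theta_1}$, $\zeta_2=e^{j\theta_2}$ and their conjugates. On the circle, $z(\cos\theta-\cos\theta_*)q$ is a polynomial of degree $p+2<T$. Hence

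$$
\|(\cos\theta-\cos\theta_*)q\|\le\frac\pi T\|q\|,\qquad\|q\|^2\ge\frac2T|q(\zeta_1)|^2 .
$$

The first inequality gives Condition 2.

Exact division of a polynomial of degree at most $T$ by $z-\zeta$, with $|\zeta|=1$, multiplies the $\ell^1$ norm of its coefficients by at most $T$. Thus $\|q\|\le2T^4$. Since $q(r)\ge1/16$ on $[0,1)$, Condition 3 holds for large $p$.

It remains to compare the two norms. First,

$$
|q(\zeta_1)|=\frac{T}{|\zeta_1-\zeta_2|\,|\zeta_1-\bar\zeta_1|\,|\zeta_1-\bar\zeta_2|}\ge\frac{T^2}{8\pi\theta_*^2},
$$

so $\|q\|^2\ge T^3/(32\pi^2\theta_*^4)$.

Next, let $h=(1+z^T)/\big((z-\zeta_1)(z-\zeta_2)\big)$. For $0\le\theta\le\pi$ we have $|z-\bar\zeta_i|\ge\sin\theta_i$, and so $|q|\le|h|/(\sin\theta_1\sin\theta_2)$. The division bound gives $|h|\le2T^2$. If also $|\theta-\theta_*|\ge2\pi/T$, then $|z-\zeta_i|\ge|\theta-\theta_*|/\pi$, so $|h|\le2\pi^2/(\theta-\theta_*)^2$.

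Integrating over $[0,\pi]$ and using the evenness of $|q|$ gives $\|q\|_1=O(T/\theta_*^2)$. Therefore $\|q\|^2/\|q\|_1^2$ is at least an absolute constant times $T$. ∎

## Appendix B: Proof of Lem. 7

Constants in this appendix may depend on $R$. Take $p>\deg R$ large, and let $\mathbf C_n^R$ denote the covariance matrices of $1/|R|^2$.

*Construction:* Put $\tilde R(z)=z^pR(1/z)$ and $Q=R-\tilde R$. On the circle, $\tilde R/R=e^{j\phi(\theta)}$ with $\phi'=p+O(1)$. Hence $Q$ has a zero $\zeta=e^{j\theta_*}$ with $\theta_*=10^{-3}/\log p+O(1/p)$. Define

$$
v_\pm\triangleq\frac{Q}{1-\zeta^{\mp1}z},\qquad
\Phi\triangleq\frac12\sum_\pm\frac{1+\zeta^{\pm1}z}{1-\zeta^{\pm1}z}=\frac{1-z^2}{1-2z\cos\theta_*+z^2},
$$

and

$$
q\triangleq Q\Phi=v_++v_--Q,\qquad A\triangleq R+tq,\qquad t\triangleq\log^{-3}p .
$$

The $v_\pm$ are polynomials of degree $p-1$ with mutually conjugate coefficients. They satisfy $|v_\pm|=O(\min\{p,|z-\zeta^{\pm1}|^{-1}\})$ on the circle, so $\|v_\pm\|_1$ and $\|q\|_1$ are $O(\log p)$. Also, $q\in\mathcal P_p$ and $z^pq(1/z)=q(z)$. The reversal of $A$ is therefore $B=\tilde R+tq$.

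*Admissibility:* In the open disc, $|\tilde R|<|R|$ and $\operatorname{Re}\Phi>0$. Thus $Q\neq0$ and $\operatorname{Re}(A/Q)>1/2$ there. It follows that $|A|\ge|Q|/2$ on the closed disc, so $A$ could vanish there only at a zero of $Q$ on the circle.

At such zeros other than $\zeta^{\pm1}$, we have $A=R\ne0$. At $\zeta$,

$$
q(\zeta)=-\zeta Q'(\zeta)=R(\zeta)\phi'(\theta_*), \tag{16}
$$

so $A(\zeta)=R(\zeta)\big(1+t\phi'(\theta_*)\big)\ne0$. By conjugation, $A(\bar\zeta)\ne0$ as well. Finally, $A(0)=(1+t)R(0)>0$.

Let $\mathbf C$ be the data of order $p$ of the spectrum $1/|A|^2$. Then $A_p=A$ and $B_p=B$.

*The lags:* Direct expansion gives

$$
A(z)A(y)-B(z)B(y)=R(z)R(y)-\tilde R(z)\tilde R(y)+t\,Q(z)Q(y)\big[\Phi(z)+\Phi(y)\big].
$$

The last term equals $t(1-zy)\big[v_+(z)v_-(y)+v_-(z)v_+(y)\big]$. By (5),

$$
\mathbf C_p^{-1}=(\mathbf C_p^R)^{-1}+t\mathbf P,\qquad\mathbf P\triangleq\boldsymbol v_+\boldsymbol v_+^H+\boldsymbol v_-\boldsymbol v_-^H\succeq0 . \tag{17}
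$$

Hence $0\preceq\mathbf C_p^R-\mathbf C_p\preceq t\,\mathbf C_p^R\mathbf P\mathbf C_p^R$. The entries of $\mathbf C_p^R\boldsymbol v_\pm$ are Fourier coefficients of $v_\pm/|R|^2$, so they are $O(\log p)$. The diagonal entries of $\mathbf C_p^R-\mathbf C_p$, and hence all its entries, are therefore $O(t\log^2p)=o(1)$.

*The optimum:* Let $0\ne h\in\mathcal P_p$, and put $\psi=\bar h/|h|$. Let $\boldsymbol\psi$ be the real vector with entries $\langle z^\ell\psi\rangle$, $0\le\ell\le p$. Then

$$
\|h\|_1^2=(\boldsymbol h^T\boldsymbol\psi)^2\le\|h\|_{\mathbf C}^2\;\boldsymbol\psi^T\mathbf C^{-1}\boldsymbol\psi .
$$

By (3) and (17),

$$
\boldsymbol\psi^T\mathbf C^{-1}\boldsymbol\psi=\boldsymbol\psi^T(\mathbf C_{p+1}^R)^{-1}\boldsymbol\psi+t\sum_\pm|\langle v_\pm\psi\rangle|^2+\langle B\psi\rangle^2-\langle\tilde R\psi\rangle^2 .
$$

The first term is the maximum of $\langle f\psi\rangle^2/\langle|f/R|^2\rangle$ over nonzero $f\in\mathcal P_p$, which is at most $\|R\|^2$ by Cauchy–Schwarz. Since $B=\tilde R+tq$, the remaining terms total $O(t\log^2p)$. Lem. 1 now gives $V(\mathbf C)\le\|R\|^2+o(1)$.

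*The greedy value:* By (16), $\|q\|\ge|q(\zeta)|/\sqrt{p+1}$ is at least a constant times $\sqrt p$. Hence $\|A\|\ge\kappa_2t\sqrt p$ for some $\kappa_2>0$.

On the circle, both $A-B=Q$ and

$$
(\cos\theta-\cos\theta_*)A=(\cos\theta-\cos\theta_*)R+t\,\frac{(1-z^2)Q}{2z}
$$

are $O(1)$. This gives Conditions 1 and 2 of Corol. 1.

For $0\le r<1$, both $Q(r)$ and $\Phi(r)$ are positive, so $A(r)\ge\min_{[0,1]}R>0$. Since $\|A\|=O(p)$, Condition 3 holds too. Corol. 1 yields

$$
G_1(\mathbf C)\ge\frac{\kappa_2^2\,p}{3000\log^7p},
$$

which exceeds $p/\log^8p$ for large $p$. ∎

## References

[1] A. Khina, A. Yeredor, and R. Zamir, "Monotonicity of the trace–inverse of covariance submatrices and two-sided prediction," arXiv:2011.10810, 2020.

[2] T. T. Georgiou, "The maximum entropy ansatz in the absence of a time arrow: Fractional-pole models," *IEEE Trans. Inf. Theory*, vol. 53, 2007; arXiv:math/0601648.

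[3] J. P. Burg, "Maximum entropy spectral analysis," Ph.D. dissertation, Stanford University, 1975.

[4] G. Baxter, "An asymptotic result for the finite predictor," *Math. Scand.*, vol. 10, 1962.

[5] E. A. Rakhmanov, "On Steklov's conjecture in the theory of orthogonal polynomials," *Mat. Sb.*, vol. 108(150), 1979.

[6] A. Aptekarev, S. Denisov, and D. Tulyakov, "On a problem by Steklov," *J. Amer. Math. Soc.*, vol. 29, 2016; arXiv:1402.1145.

[7] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1: Classical Theory*. American Mathematical Society, 2005.

[8] P. Deift and R. Killip, "On the absolutely continuous spectrum of one-dimensional Schrödinger operators with square summable potentials," *Commun. Math. Phys.*, vol. 203, 1999.

[9] D. V. Gorbachev, "Sharp Bernstein–Nikolskii inequalities for polynomials and entire functions of exponential type," arXiv:2609.32072, 2026.
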